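# A MAGNITUDE LAPLACIAN ACCELERATES GRIFFIN–LIM LOCALLY BEYOND THE PRINCIPAL-ANGLE RATE FOR OVERSAMPLED GAUSSIAN STFTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimal local rates for inertial Griffin–Lim iterations are expressed through the smallest nonzero principal angle $\theta$ of the instance. The minimax AGLA factor has the form $1-\Theta(\sin\theta)$, as do the better factors of heavy-ball, Chebyshev and generalized alternating projection methods. We remove the dependence on $\theta$ for sufficiently oversampled STFTs with a Gaussian window. Suppose that the exact magnitudes are positive and that the redundancy satisfies $R\ge C_0N^6$, where $N$ is the doubling index of the spectrogram and $C_0$ is absolute. Then a two-step iteration, preconditioned by a sparse graph Laplacian, converges locally with factor at most $1-1/R$, whatever the signal length, window length or principal angles. Its parameters are computed from the magnitudes and $R$ alone. Each step takes one consistency projection and nearly linear time.

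The oversampling condition holds whenever $R\ge C_0\log^6(3\Delta)$, where $\Delta$ is the dynamic range of the magnitudes. It therefore holds with high probability for every signal of length $L$ after an inverse-polynomial Gaussian perturbation, at a redundancy of order $\log^6L$. In that setting, optimally tuned AGLA has factor $1-O(\log^2L/\sqrt L)$ and the new iteration has factor $1-\Omega(\log^{-6}L)$. From an inverse-polynomially accurate start, it reaches relative error $\varepsilon$ in $L\,\mathrm{polylog}(L)\log(1/\varepsilon)$ arithmetic operations.

## 1 INTRODUCTION

The Griffin–Lim algorithm (GLA) recovers STFT phases by alternating two projections (Griffin and Lim, 1984). Its variants FGLA and AGLA add inertia (Perraudin et al., 2013; Nenov et al., 2024). Anonymous (2027, Theorem 4.1) determined the best local factor $q^\star$ in the AGLA family as a function of the transverse spectral edges $\lambda_-$ and $\lambda_+=\cos^2\theta$. That design needs the spectrum at the unknown solution, and its factor tends to one as $\lambda_+\uparrow1$. For long signals this limit is the relevant regime, because a slow phase drift across the time–frequency plane barely affects consistency. This raises the question studied here: *can an iteration with nearly linear cost per step, designed from the magnitudes alone, contract locally at a rate that does not depend on the principal angles?*

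We answer it affirmatively for Gaussian windows under an oversampling condition. The slow modes turn out to have a description that does not involve the unknown phases. Up to a controlled remainder, they are the functions of small Dirichlet energy on the sampling grid, with edges weighted by the spectrogram. One Laplacian solve corrects all of them together.

**Contributions.** Under the oversampling condition (Assumption 2.2), we compare the phase Hessian from both sides with a magnitude Laplacian (Theorem 3.1). The comparison proves that the solution is regular, and it locates $1-\lambda_+$ from the data within a factor $2R^2$. It leads to an iteration with local factor below $\min\{q^\star,1-1/R\}$ (Theorem 4.1). The bound $1-1/R$ needs no spectral information, and it holds at every step on a neighborhood of radius inverse-polynomial in the size and dynamic range of the data. We then show that the gain over $q^\star$ is polynomial in $L$ for every slightly perturbed signal at suitable polylogarithmic redundancy, and that some oversampling condition is necessary (Section 5). The main analytic step is a rigidity estimate that holds across arbitrary clusters of spectrogram zeros and loses only a factor $N$.

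**Related work.** Within the principal-angle framework, factors smaller than $q^\star$ are known. Heavy ball (Polyak, 1964) and optimally relaxed projections give $(1-\sin\theta)/(1+\sin\theta)$. For subspaces, $(\cos\theta-\sin\theta)/(\cos\theta+\sin\theta)$ is available when the largest angle is also controlled (Fält and Giselsson, 2017). Zheng and Chen (2026) establish Chebyshev acceleration on manifolds, with an evaluation count of order $\theta^{-1}$. The two displayed factors are at least $1-2\sin\theta$, so Proposition 5.1 limits them as it limits AGLA. The spectral analysis of alternating projections in phase retrieval, including the symmetry behind Lemma 2.1, appears in Chen et al. (2018).

The link between spectrogram connectivity and stability comes from Alaifari et al. (2019) and Grohs and Rathmair (2019). We borrow their use of the meromorphic quotient of two Gaussian STFTs. Weighted graphs enter the stability bounds of Cheng et al. (2021) and Grohs and Rathmair (2021), and Bertolini et al. (2026) prove local $L^2$ stability at the Gaussian. Preconditioning needs a different kind of estimate: a two-sided comparison on all modes, for lattice samples, without derivatives of the data, and uniform in the size of the domain.

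On the algorithmic side, long-range phase errors have been treated by frame-wise synchronization (Marchesini et al., 2016), multigrid (Fung and Di, 2020) and phase-gradient integration (Průša et al., 2017). Fast direct recovery is possible for specially designed local measurements (Iwen et al., 2016). We know of no earlier length-independent contraction bound for a preconditioned Griffin–Lim iteration. The passage from a stable splitting to a preconditioner is the standard subspace-correction argument (Xu, 1992).

## 2 PROBLEM SETUP AND OVERSAMPLING

Let $T:\mathbb C^L\to\mathbb C^M$ be injective, with $L\ge2$. Let $P$ be the orthogonal projector onto $\mathcal U=\operatorname{range}T$. The solution is $c^\star=Tx=se^{i\psi^\star}$, where $s$ has positive entries, and $\mathcal O^\star$ is its global-phase orbit. Products of vectors are entrywise. We write $A[\phi]=\phi^\top A\phi$, and $C$ denotes absolute constants that may change between lines.

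The tangent space of the magnitude constraint is $V=\{ic^\star\phi:\phi\in\mathbb R^M\}$. Following Anonymous (2027), call $c^\star$ *regular* if $\mathcal U\cap V=\mathbb R\,ic^\star$ and $\mathcal O^\star$ is isolated among solutions. Let $\lambda_\pm$ be the extreme eigenvalues of $PP_V$ on the real-orthogonal complement of $ic^\star$ in $\mathcal U$.

We work with phases. The inconsistency of $c=se^{i\psi}$ and its gradient are

$$E(\psi)=\tfrac12\|(I-P)c\|^2,\qquad \nabla E(\psi)=-\Im(\bar c\,Pc).$$

The Hessian $Q$ at $\psi^\star$ and the natural metric $D$ are given by

$$Q[\phi]=\|(I-P)(c^\star\phi)\|^2,\qquad D=\operatorname{diag}(s^2).$$

**Lemma 2.1 (The AGLA benchmark).** *At a regular solution, $\lambda_-=0$ and $\frac12\le\lambda_+<1$. The kernel of $Q$ is $\mathbb R\mathbf 1$. The positive eigenvalues of $D^{-1}Q$ are at most $1$, and the smallest is $1-\lambda_+$. The minimax AGLA factor*

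$$q^\star=\tfrac12\Big(3-\lambda_+-\sqrt{(1-\lambda_+)(9-\lambda_+)}\Big)$$

*satisfies*

$$(1-q^\star)^2=(1+q^\star)(1-\lambda_+),\qquad q^\star>\tfrac15. \tag{2.1}$$

We now define the Gaussian STFT. Choose a hop $H$ and a number of channels $K$ with $H\mid K\mid L$, and set

$$R=K/H,\qquad \sigma=\sqrt{HK},\qquad \delta=R^{-1/2}.$$

Extend $x$ periodically. For $z=t+i\omega$, put

$$v_x(z)=\sum_{j\in\mathbb Z}x_j\,e^{-\pi(t-j/\sigma)^2}e^{2\pi i\omega j/\sigma}.$$

The modulus $a=|v_x|$ is a function on the torus $\mathbb T$ with periods $L/\sigma$ in $t$ and $\sigma$ in $\omega$. Both periods are at least $\sqrt R$. The longer one, $\ell$, is at least $\sqrt L$. The grid $\Lambda\subset\mathbb T$ induced by $\delta\mathbb Z+i\delta\mathbb Z$ has $M=RL$ points. We take $Tx=(v_x(p))_{p\in\Lambda}$, using representatives in the fundamental rectangle.

Write $\mathbb D(z,r)$ for a disc. The *doubling index* $N$ is the least number $N\ge1$ such that

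$$\sup_{\mathbb D(z,3)}a\le e^N\sup_{\mathbb D(z,1)}a\qquad\text{for all }z.$$

Fix a sufficiently large absolute constant $C_0$.

**Assumption 2.2 (Oversampled Gaussian STFT).** The operator $T$ is the transform above, $s_p>0$ for every $p\in\Lambda$, and $R\ge C_0N^6$.

The condition permits zeros of $a$ between grid points and places no restriction on connectivity. It can be certified from the dynamic range $\Delta=\max_p s_p/\min_p s_p$.

**Lemma 2.3 (A certificate from the data).** *If $R\ge C_0$, the Gaussian STFT is injective. If also $s>0$, then $N\le\log(3\Delta)$. In particular, $s>0$ and $R\ge C_0\log^6(3\Delta)$ imply Assumption 2.2.*

Both lemmas are proved in Appendix A.

## 3 MAGNITUDES CONTROL THE SLOW MODES

Let $b=\lceil R^{1/6}\rceil$, and let $\Lambda_p$ be the $(2b+1)\times(2b+1)$ block of grid points centered at $p$. Define

$$\bar s_p=\max_{p'\in\Lambda_p}s_{p'},\qquad \mathcal L[\phi]=\sum_{p\sim p'}\bar s_p\bar s_{p'}(\phi_p-\phi_{p'})^2,$$

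where the sum runs over the $2M$ nearest-neighbor edges. We call $\mathcal L$ the *magnitude Laplacian*.

**Theorem 3.1 (Hessian–Laplacian comparison).** *Under Assumption 2.2,*

$$Q\preceq R\mathcal L. \tag{3.1}$$

*Conversely, for every $\phi\in\mathbb R^M$ there is $\tau\in\mathbb R^M$ with*

$$D[\phi-\tau]+15R\,\mathcal L[\tau]\le R^2Q[\phi]. \tag{3.2}$$

Inequality (3.1) is a discretized $\bar\partial$-estimate. For (3.2), let $Ty$ be the projection of $ic^\star\phi$ onto $\mathcal U$. If $Q[\phi]$ is small, the meromorphic function $v_y/v_x$ has small real part on the grid. It is then nearly constant wherever $a$ varies slowly. We show that every other point is enclosed by a level curve near which $a$ does vary slowly, and the maximum principle carries the estimate inside. Appendices B and C give the proof.

**Corollary 3.2 (Regularity and the dominant edge).** *Under Assumption 2.2, $c^\star$ is regular. If $\nu$ is the smallest positive eigenvalue of $RD^{-1}\mathcal L$, then*

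$$\frac{\min\{1,\nu\}}{2R^2}\le1-\lambda_+\le\nu .$$

Anonymous (2027) showed that a passive trajectory cannot identify unexcited spectral directions without additional structure. In the present setting, the magnitudes supply enough structure for acceleration before any iteration is run.

## 4 FROM THE MAGNITUDE LAPLACIAN TO UNIFORM ACCELERATION

Call a symmetric matrix $Z\succeq0$ *admissible* if $Q^{1/2}ZQ^{1/2}\preceq I$. Put $B=D^{-1}+\frac15Z$. Starting from $\psi_{-1}=\psi_0$, iterate

$$c_n=se^{i\psi_n},\qquad \psi_{n+1}=\psi_n+\gamma B\,\Im(\bar c_n\,Pc_n)+q^2(\psi_n-\psi_{n-1}), \tag{4.1}$$

where, for a parameter $m\in(0,1]$,

$$q=\frac{\sqrt{6/5}-\sqrt m}{\sqrt{6/5}+\sqrt m},\qquad \gamma=\frac4{(\sqrt{6/5}+\sqrt m)^2}.$$

Like AGLA, the iteration applies $P$ once per step. The sequence $c_n$ depends only on $c_0$, so no phase unwrapping is needed. We say that (4.1) *converges locally with factor $q$* if

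$$\limsup_{n\to\infty}\operatorname{dist}(c_n,\mathcal O^\star)^{1/n}\le q$$

for all $c_0$ sufficiently close to $\mathcal O^\star$.

**Theorem 4.1 (Local acceleration beyond the principal-angle rate).**

*(i) For any injective $T$, any regular solution and any admissible $Z$, the choice $m=1-\lambda_+$ gives local convergence with factor $q<q^\star$.*

*(ii) Under Assumption 2.2, every symmetric $Z$ with*

$$\tfrac13(R\mathcal L)^\dagger\preceq Z\preceq(R\mathcal L)^\dagger \tag{4.2}$$

*is admissible. The choice $m=R^{-2}$ gives local convergence with factor*

$$q<1-\frac1R .$$

*The choice $m=\max\{R^{-2},1-\lambda_+\}$ gives local convergence with factor $q<\min\{q^\star,1-1/R\}$.*

*(iii) There is an absolute constant $C_1$ with the following property. In the setting of (ii), with $m=R^{-2}$, if $\|\psi_0-\psi^\star\|_\infty\le(\Delta M)^{-C_1}$, then*

$$\operatorname{dist}(c_n,\mathcal O^\star)\le(1-1/R)^n\,\|s\|\qquad\text{for all }n\ge0 .$$

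Part (i) is Polyak's calculation combined with Lemma 2.1. Its role is to show that adding an admissible correction preserves a strict advantage over AGLA. The new content is in (ii) and (iii): Theorem 3.1 confines the positive spectrum of $BQ$ to $[R^{-2},6/5]$, however small the principal angles are. The proofs are in Appendix D.

**Cost of a step.** The projector $P$ can be applied exactly in $O(M\log M)$ arithmetic operations (Appendix D.3). For a connected weighted graph with $M$ vertices and $O(M)$ edges, Kyng and Sachdeva (2016) compute a Cholesky factorization of a matrix $\widetilde{\mathcal L}$ in expected time $O(M\log^3M)$. The factor has $O(M\log^3M)$ nonzero entries, and with probability $1-1/\mathrm{poly}(M)$,

$$\tfrac12\mathcal L\preceq\widetilde{\mathcal L}\preceq\tfrac32\mathcal L .$$

Then $Z=(2R\widetilde{\mathcal L})^\dagger$ satisfies (4.2). The factorization is computed once, and each step costs $O(M\log^3M)$ operations for every window length.

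## 5 HOW LARGE IS THE GAIN?

Under the same oversampling condition, a moderate dynamic range forces a long signal to have a small principal angle.

**Proposition 5.1 (Collapse of the principal angle).** *Under Assumption 2.2,*

$$1-q^\star\le\sqrt{2(1-\lambda_+)}\le C\,\frac{R^{1/6}\log(\Delta M)}{\ell}\le C\,\frac{R^{1/6}\log(\Delta M)}{\sqrt L}.$$

A separation already occurs at fixed redundancy. Let $R$ be a large odd square, let $H=1$, and let $x$ be the indicator of $\sigma\mathbb Z$. Then

$$v_x(z)=\sum_{n\in\mathbb Z}e^{-\pi(t-n)^2}e^{2\pi i\omega n}$$

for every multiple $L$ of $R$, so $N$ is an absolute constant. This theta function vanishes only when $t,\omega\in\frac12+\mathbb Z$, and the grid misses those points. Thus Assumption 2.2 holds and $\Delta$ does not depend on $L$. As $L\to\infty$ we get $q^\star\to1$, while (4.1) keeps the factor $1-1/R$.

At polylogarithmic redundancy, the separation holds for every signal in the sense of smoothed analysis (Spielman and Teng, 2004).

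**Corollary 5.2 (Every slightly perturbed signal).** *Fix $A>0$. Let $x=x_0+L^{-A}\xi$, where $\|x_0\|_\infty\le1$ and $\xi$ has independent standard real or complex Gaussian entries. Let $s=|Tx|$ for the Gaussian STFT. There is a constant $C_A$ such that, if $R\ge C_A\log^6L$, then with probability at least $1-2/L$ Assumption 2.2 holds and $\Delta\le4L^{A+5}$.*

*On this event, if also $R=O(\log^6L)$, the factor in Theorem 4.1(ii) and the minimax AGLA factor satisfy*

$$1-q=\Omega(\log^{-6}L),\qquad 1-q^\star=O\big(L^{-1/2}\log^2L\big).$$

*Given a successful factorization and a start as in Theorem 4.1(iii), relative error $\varepsilon\le\frac12$ is reached in $O(L\log^{15}L\,\log(1/\varepsilon))$ operations. The implied constants depend on $A$ and on the upper bound for $R/\log^6L$.*

Some relation between $R$ and $N$ is unavoidable. The next example is a periodic relative of the lattice counterexamples of Alaifari and Wellershoff (2022).

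**Proposition 5.3 (Oversampling must grow with the doubling index).** *For the Gaussian STFT with any $R\ge C_0$ and $L\ge2K$, there is a signal with $s>0$, $N\le C\sqrt R$ and $\lambda_+=1$. Hence Theorem 3.1 fails if the exponent $6$ in Assumption 2.2 is replaced by any number below $2$.*

These three statements are proved in Appendix E.

## 6 DISCUSSION AND CONCLUSION

Principal angles determine what scalar inertial parameters can achieve. For sufficiently oversampled Gaussian STFTs, they do not limit what can be achieved at nearly linear cost per step. The measured magnitudes describe the slow modes well enough to give a local factor that depends only on the redundancy.

The results are local and concern exact magnitudes and the untruncated, periodized Gaussian window. They do not provide an initialization. The constant $C_0$ is large and has not been optimized, so the theorem does not cover the redundancies customary in audio processing, and we report no experiments. The correct oversampling exponent between $2$ and $6$ remains open, as does an analogue for windows without holomorphic structure.

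## A PHASE COORDINATES AND HOLOMORPHIC CHARTS

### A.1 The AGLA benchmark

*Proof of Lemma 2.1.* The real-orthogonal complement of $V$ is $iV$. The vector $c^\star$ is transverse and $P_Vc^\star=0$, so $\lambda_-=0$.

Choose a unit vector $u\in\mathcal U$ that is complex-orthogonal to $c^\star$. Both $u$ and $iu$ are transverse, and $\|P_Vu\|^2+\|P_V(iu)\|^2=1$. Hence $\lambda_+\ge\frac12$. Regularity gives $\lambda_+<1$.

The map $\phi\mapsto ic^\star\phi$ is an isometry from $(\mathbb R^M,D)$ onto $V$. It carries $D^{-1}Q$ to $I-P_VP|_V$. The operators $P_VP|_V$ and $PP_V|_{\mathcal U}$ have the same nonzero eigenvalues with multiplicity, which proves the statements about $Q$.

The formula for $q^\star$ is Theorem 4.1 of Anonymous (2027) at $\lambda_-=0$. It gives the root in $(0,1)$ of $q^2-(3-\lambda_+)q+\lambda_+=0$, and this equation rearranges to the identity in (2.1). The function $(1-q)^2/(1+q)$ decreases on $[0,1]$ and equals $8/15>1-\lambda_+$ at $q=1/5$. Thus $q^\star>1/5$. ∎

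### A.2 Charts and the data certificate

Let $\mathcal D=\partial_t+i\partial_\omega+2\pi t$. Termwise differentiation shows that $\mathcal Dv_y=0$ for every $y\in\mathbb C^L$.

Given $z_0$, the polynomial $\frac\pi2|z-z_0|^2-\pi\omega^2$ is harmonic, so it is the real part of an entire function $g$. Put $\chi=\exp(\pi\omega^2-2\pi i\omega t+g(z))$. For every locally Lipschitz function $f$,

$$|\chi(z)|=e^{\pi|z-z_0|^2/2},\qquad 2\bar\partial(\chi f)=\chi\,\mathcal Df. \tag{A.1}$$

Thus $\chi v_y$ is entire. We call it the *chart* of $v_y$ at $z_0$, and in a chart we translate $z_0$ to the origin. Since $N+9\pi/2\le16N$, every chart $F$ of $v_x$ satisfies

$$\max_{|z|\le3}|F|\le e^{16N}\max_{|z|\le1}|F|. \tag{A.2}$$

*Proof of Lemma 2.3.* Take the chart of $v_y$ at a point where $|v_y|$ attains its maximum $S$. The chart is bounded by $e^{\pi/2}S$ on the unit disc, so its derivative is at most $10S$ on $\mathbb D(0,\frac12)$. A grid point $p$ within distance $\delta$ therefore has

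$$|v_y(p)|\ge e^{-\pi\delta^2/2}(1-10\delta)S\ge S/2 .$$

In particular, $Ty=0$ forces $v_y\equiv0$, and hence $y=0$. For $y=x$ we get $\sup a\le2\max s$. Every unit disc contains a grid point, so $N\le\log(3\Delta)$. ∎

## B RIGIDITY ACROSS THE ZEROS OF THE SPECTROGRAM

Assumption 2.2 is in force in Appendices B and C. The constants $C$ do not depend on $C_0$. Set $\eta=c_0N^{-2}$, where the small absolute constant $c_0\le1$ is fixed in Lemma B.1. Since $b\delta\le2R^{-1/3}$ and $R\ge C_0N^6$, we may then take $C_0$ so large that

$$20\,b\delta\le\eta,\qquad b\ge1000N. \tag{B.1}$$

Call a point $z$ *flat* if $a(z)>0$ and $a(z)/2\le a\le2a(z)$ on $\mathbb D(z,\eta)$. Let $\mathcal F$ be the set of flat points.

Fix $y\in\mathbb C^L$. The quotient $\Phi=v_y/v_x$ is meromorphic on $\mathbb T$. Define

$$\mathcal E(X)=\int_{X\cap\mathcal F}a^2|\Phi'|^2\,dt\,d\omega,\qquad \mathcal E=\mathcal E(\mathbb T).$$

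This quantity is finite, because flat points lie at distance at least $\eta$ from the zeros of $a$.

### B.1 The escape level

We use the Beurling–Nevanlinna theorem (Ransford, 1995, Section 4.5) in the following form. Let $F$ be holomorphic with $|F|\le S$ on $\mathbb D(w,\rho)$, and let $0<h\le S$. Suppose that every circle $|z-w|=r$, $0\le r<\rho$, contains a point where $|F|\le h$. Then

$$|F(z)|\le h\,(S/h)^{\frac4\pi\arctan\sqrt{|z-w|/\rho}}\qquad\text{on }\mathbb D(w,\rho). \tag{B.2}$$

Let $F$ be a chart of $v_x$, and put $S=\max_{|z|\le3}|F|$. Consider paths in $\{|z|\le2\}$ that start at $0$. The *escape level* $h_*$ is the infimum of $\max|F|$ along those paths that reach $|z|=2$. Let $\Sigma$ be the set of points that can be reached by a path along which $|F|\le h_*$. Note that $0\in\Sigma$.

**Lemma B.1 (Slow variation at the escape level).** *We have $S\le e^{80N}h_*$. If $c_0$ is small enough, then*

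$$|F(z)-F(w)|\le h_*/25\qquad\text{for }w\in\Sigma,\ |z-w|\le2\eta. \tag{B.3}$$

*Moreover, if $w\in\Sigma$ and $|F(w)|\ge h_*/4$, then $\mathbb D(w,\eta)\subset\mathcal F$.*

The scale $N^{-2}$ is the one familiar from Markov's inequality on connected sets (Pommerenke, 1959).

*Proof.* Let $h'>h_*$ and $h=\min\{h',S\}$. Some path from $0$ to $|z|=2$ has $|F|\le h$. Apply (B.2) on $\mathbb D(0,2)$, noting that $\frac4\pi\arctan\sqrt{1/2}<\frac45$. With (A.2), this gives

$$e^{-16N}S\le h^{1/5}S^{4/5}.$$

Letting $h'\downarrow h_*$ proves the first claim.

A point $w\in\Sigma$ lies in a connected subset of $\{|F|\le h\}$ that contains both $0$ and a point of modulus $2$. This set meets every circle about $w$ of radius less than $1$. Apply (B.2) on $\mathbb D(w,1)\subset\mathbb D(0,3)$ and let $h'\downarrow h_*$. We obtain

$$|F(z)|\le h_*\exp\big(CN\sqrt{|z-w|}\big).$$

Thus $|F|\le2h_*$ on a disc of radius $1/(CN^2)$ about $w$. Cauchy's estimate gives $|F'|\le CN^2h_*$ on the disc of half that radius, and (B.3) follows for small $c_0$.

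If also $|F(w)|\ge h_*/4$, any two values of $|F|$ on $\mathbb D(w,2\eta)$ have ratio at most $29/21$. Any two values of $|\chi|$ there have ratio at most $e^{C\eta}$. For small $c_0$, any two values of $a=|F|/|\chi|$ therefore have ratio at most $2$. ∎

### B.2 Local rigidity

**Lemma B.2 (Flat points control every point).** *For each $z_0\in\mathbb T$ there is $\zeta(z_0)\in\mathbb C$ such that*

$$\sup_{\mathbb D(z_0,\eta/2)}|v_y-\zeta(z_0)v_x|^2\le CN\,\mathcal E(\mathbb D(z_0,2)).$$

*Proof.* Let $F$ and $G$ be the charts of $v_x$ and $v_y$ at $z_0$, so that $\Phi=G/F$. Write $\mathcal E_0=\mathcal E(\mathbb D(z_0,2))$.

*Case 1: $|F(0)|\ge h_*/4$.* By Lemma B.1, the disc $\mathbb D(0,\eta)$ consists of flat points, and $a$ is within a factor $2$ of $a(0)$ there. The mean-value inequality gives

$$a(0)^2\sup_{\mathbb D(0,\eta/2)}|\Phi'|^2\le C\eta^{-2}\mathcal E_0 .$$

The claim follows with $\zeta=\Phi(0)$.

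*Case 2: $|F(0)|<h_*/4$.* For $h_*/2<h\le h_*$, let $O_h$ be the component of $\{|F|<h\}$ that contains $0$. By (B.3), it contains $\mathbb D(0,\eta)$.

Each point of $O_{h_*}$ is joined to $0$ by a path on which $\max|F|<h_*$. Such a path cannot reach $|z|=2$. Hence $O_{h_*}\subset\mathbb D(0,2)\cap\Sigma$. By Lemma B.1, the band

$$X=\{z\in O_{h_*}:|F(z)|>h_*/2\}$$

consists of flat points. On $X$ we have $a\ge e^{-2\pi}h_*/2$, so

$$\int_X|\Phi'|^2\le Ch_*^{-2}\mathcal E_0. \tag{B.4}$$

Any value $u\in F(X)$ satisfies $|F(0)-u|\ge h_*/4$. By Jensen's formula, the number of zeros of $F-u$ in $\mathbb D(0,2)$ is at most

$$\frac{\log(8S/h_*)}{\log(3/2)}\le CN .$$

Since $F(X)\subset\mathbb D(0,h_*)$, the area formula yields

$$\int_X|F'|^2\le CNh_*^2. \tag{B.5}$$

For $h_*/2<h<h_*$, the boundary $\Gamma_h=\partial O_h$ lies in $X\cap\{|F|=h\}$. For all but finitely many $h$, it contains no critical point of $F$. It is then a single smooth Jordan curve, because the maximum principle excludes holes in $O_h$.

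We have $|\nabla|F||=|F'|$ on $X$. The coarea formula, the Cauchy–Schwarz inequality, (B.4) and (B.5) give

$$\int_{h_*/2}^{h_*}\int_{\Gamma_h}|\Phi'|\,|dz|\,dh\le\int_X|\Phi'||F'|\le C\sqrt{N\mathcal E_0}.$$

Therefore some nonexceptional $h$ satisfies $h\int_{\Gamma_h}|\Phi'|\,|dz|\le C\sqrt{N\mathcal E_0}$. Let $\zeta$ be a value of $\Phi$ on this curve. Then, on $\Gamma_h$,

$$|G-\zeta F|=h\,|\Phi-\zeta|\le C\sqrt{N\mathcal E_0}.$$

The function $G-\zeta F$ is entire, so the same bound holds on $O_h\supset\mathbb D(0,\eta)$. Dividing by $|\chi|\ge1$ completes the proof. ∎

### B.3 Recovering the energy from grid values

**Lemma B.3 (Sampling inequality).** *We have*

$$\mathcal E\le C\sum_{p\in\Lambda}s_p^2\,(\Re\Phi(p))^2 .$$

*Proof.* Fix $z\in\mathcal F$. The function $\Phi$ is holomorphic on $\mathbb D(z,\eta)$. By Lemma B.2 and flatness,

$$|\Phi-\zeta(z)|\le\Omega:=\frac{C\sqrt{N\mathcal E(\mathbb D(z,2))}}{a(z)}\qquad\text{on }\mathbb D(z,\eta/2).$$

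Let $\Pi$ be the cubic Taylor polynomial of $\Phi$ at $z$. Cauchy's estimates and (B.1) give $|\Phi-\Pi|\le C\Omega(\delta/\eta)^4$ on $\mathbb D(z,3\delta)$.

Let $I_z\subset\mathbb D(z,3\delta)$ be a $4\times4$ block of grid points whose central cell contains $z$. A real polynomial of degree at most three in two variables is determined by its values on $I_z$. Tensor-product Lagrange interpolation, applied to $\Re\Pi$, gives

$$|\Phi'(z)|=|\nabla\Re\Pi(z)|\le\frac C\delta\max_{I_z}|\Re\Pi|\le\frac C\delta\max_{I_z}|\Re\Phi|+C\Omega\frac{\delta^3}{\eta^4}.$$

Since $a(z)\le2s_p$ for $p\in I_z$,

$$a(z)^2|\Phi'(z)|^2\le\frac C{\delta^2}\sum_{p\in I_z}s_p^2(\Re\Phi(p))^2+CN\frac{\delta^6}{\eta^8}\,\mathcal E(\mathbb D(z,2)).$$

Integrate over $\mathcal F$. Each $p$ belongs to $I_z$ on a set of area at most $16\delta^2$, and $\int_{\mathbb T}\mathcal E(\mathbb D(z,2))=4\pi\mathcal E$. Hence

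$$\mathcal E\le C\sum_ps_p^2(\Re\Phi(p))^2+CN^{17}R^{-3}\mathcal E .$$

We have $N^{17}R^{-3}\le C_0^{-3}$ and $\mathcal E<\infty$. For large $C_0$, the last term is absorbed into the left side. ∎

## C PROOF OF THE HESSIAN–LAPLACIAN COMPARISON

### C.1 The stable splitting

*Proof of (3.2).* Given $\phi$, choose $y$ with $Ty=P(ic^\star\phi)$, and use the notation of Appendix B. Then

$$Q[\phi]=\sum_ps_p^2(\Re\Phi(p))^2+\sum_ps_p^2(\phi_p-\Im\Phi(p))^2. \tag{C.1}$$

Lemma B.3 gives $\mathcal E\le CQ[\phi]$. Put $\mathcal E_p=\mathcal E(\mathbb D(p,3))$. Each point of $\mathbb T$ lies in at most $CR$ of these discs, so

$$\sum_p\mathcal E_p\le CR\,Q[\phi]. \tag{C.2}$$

Define $\tau_p$ as the average of $\Im\zeta(u)$ over $u\in\Lambda_p$. For an edge $p\sim p'$, the set $W=\Lambda_p\cup\Lambda_{p'}$ has diameter at most $5b\delta\le\eta/4$. Lemma B.2 therefore implies

$$s_w|\Phi(w)-\zeta(u)|\le C\sqrt{N\mathcal E_p}\qquad\text{for all }u,w\in W. \tag{C.3}$$

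Take $w=p$ and average over $u\in\Lambda_p$. This gives $s_p^2(\Im\Phi(p)-\tau_p)^2\le CN\mathcal E_p$. With (C.1) and (C.2), we obtain

$$D[\phi-\tau]\le CNR\,Q[\phi].$$

Next choose $w\in W$ to maximize $s_w$, so that $s_w^2\ge\bar s_p\bar s_{p'}$. By (C.3),

$$\bar s_p\bar s_{p'}|\zeta(u)-\zeta(u')|^2\le CN\mathcal E_p\qquad\text{for all }u,u'\in W.$$

Each of the two blocks has exactly $2b+1$ points outside the other. Thus $\tau_p-\tau_{p'}$ equals $(2b+1)^{-2}$ times a sum of $2b+1$ differences $\Im(\zeta(u)-\zeta(u'))$. It follows that

$$\bar s_p\bar s_{p'}(\tau_p-\tau_{p'})^2\le Cb^{-2}N\mathcal E_p .$$

Summing over edges gives $\mathcal L[\tau]\le CNR^{2/3}Q[\phi]$. Altogether,

$$D[\phi-\tau]+15R\,\mathcal L[\tau]\le CNR^{5/3}Q[\phi]\le CC_0^{-1/6}R^{11/6}Q[\phi].$$

For large $C_0$, this is at most $R^2Q[\phi]$. ∎

### C.2 The weights dominate the spectrogram

**Lemma C.1 (Block maxima).** *For every $p\in\Lambda$, we have $a\le2\bar s_p$ on $\mathbb D(p,2\delta)$.*

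*Proof.* Let $F$ be the chart of $v_x$ at $p$. Put $\mu(r)=\max_{|z|\le r}|F|$ and $\rho=b\delta/2$. By Hadamard's three-circle theorem, $\log\mu$ is convex in $\log r$. By (A.2), its slope for $r\le1$ is at most $16N$. Therefore

$$\mu\big(\rho+\tfrac{\rho}{16N}\big)\le e\,\mu(\rho),\qquad |F'|\le\frac{32eN}{\rho}\,\mu(\rho)\quad\text{on }\mathbb D\big(0,\rho+\tfrac\rho{32N}\big).$$

Choose a point of $\{|z|\le\rho\}$ where $|F|=\mu(\rho)$, and a grid point $w$ within distance $\delta$ of it. By (B.1), $\delta<\rho/(32N)$, so

$$|F(w)|\ge(1-64eN/b)\,\mu(\rho)\ge\tfrac34\mu(\rho).$$

Also $|w|\le b\delta\le1/20$. Hence $w\in\Lambda_p$ and $s_w\ge\mu(\rho)/2$. Finally, $a\le|F|\le\mu(\rho)$ on the disc of radius $2\delta$. ∎

### C.3 The upper bound

The next lemma is the estimate of Hörmander (1965) in our setting. We include a direct proof.

**Lemma C.2 (Slow modulations are almost consistent).** *For every Lipschitz $\phi:\mathbb T\to\mathbb R$ there is $y\in\mathbb C^L$ with*

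$$\int_{\mathbb T}|\phi v_x-v_y|^2\le\frac1{4\pi}\int_{\mathbb T}a^2|\nabla\phi|^2 .$$

*Proof.* The function $f=\phi v_x$ is $\sigma$-periodic in $\omega$ and satisfies $f(z+L/\sigma)=e^{2\pi i\omega L/\sigma}f(z)$. Expand it as $f=\sum_jf_j(t)e^{2\pi i\omega j/\sigma}$. Then $f_{j+L}(t+L/\sigma)=f_j(t)$, and Parseval's identity gives

$$\int_{\mathbb T}|f|^2=\sigma\sum_{j=0}^{L-1}\int_{\mathbb R}|f_j|^2 .$$

The same identity applies to $f-v_y$ and to $\mathcal Df=(\partial_t\phi+i\partial_\omega\phi)v_x$. Their coefficients are $f_j-y_jg_j$ and $g_j(f_j/g_j)'$, respectively, where $g_j(t)=e^{-\pi(t-j/\sigma)^2}$.

The weight $g_j^2$ is proportional to a Gaussian density of variance $1/(4\pi)$. Let $y_j$ be the mean of $f_j/g_j$ for this density. The Gaussian Poincaré inequality gives

$$\int_{\mathbb R}|f_j-y_jg_j|^2\le\frac1{4\pi}\int_{\mathbb R}g_j^2\,|(f_j/g_j)'|^2 .$$

Sum over $0\le j<L$ and use $|\mathcal Df|=a|\nabla\phi|$. ∎

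*Proof of (3.1).* Split each grid cell along a diagonal, and extend $\phi\in\mathbb R^M$ linearly on the resulting triangles. By Lemma C.1, on each triangle

$$a^2|\nabla\phi|^2\le4\delta^{-2}\sum\bar s_p\bar s_{p'}(\phi_p-\phi_{p'})^2,$$

where the sum runs over its two legs. A triangle has area $\delta^2/2$, and each grid edge is a leg of two triangles. Hence

$$\int_{\mathbb T}a^2|\nabla\phi|^2\le4\mathcal L[\phi],\qquad \delta^2\sum_p\|a\nabla\phi\|_{L^\infty(\mathbb D(p,\delta/2))}^2\le C\mathcal L[\phi].$$

Take $y$ from Lemma C.2 and put $r=\phi v_x-v_y$. Then $\int_{\mathbb T}|r|^2\le\mathcal L[\phi]/\pi$ and $|\mathcal Dr|=a|\nabla\phi|$.

Apply the Cauchy–Pompeiu formula to $\chi r$ on discs centered at $p$, and average over radii up to $\delta/2$ with respect to area. By (A.1),

$$|r(p)|\le e^{\pi\delta^2/8}\Big(\frac{2}{\delta\sqrt\pi}\|r\|_{L^2(\mathbb D(p,\delta/2))}+\delta\,\|a\nabla\phi\|_{L^\infty(\mathbb D(p,\delta/2))}\Big).$$

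The discs $\mathbb D(p,\delta/2)$ are disjoint, and $Q[\phi]\le\sum_p|r(p)|^2$. Therefore

$$\sqrt{Q[\phi]}\le e^{\pi\delta^2/8}\Big(\frac2\pi+C\delta\Big)\sqrt{R\,\mathcal L[\phi]} .$$

The prefactor is at most one for large $C_0$. This completes the proof of Theorem 3.1. ∎

*Proof of Corollary 3.2.* If $Q[\phi]=0$, then (3.2) forces $\phi=\tau$ and $\mathcal L[\tau]=0$, so $\phi$ is constant. Hence $\mathcal U\cap V=\mathbb R\,ic^\star$. The function $E$ then has a nondegenerate minimum on $\mathbb R^M/\mathbb R\mathbf 1$, which gives local isolation.

The bound $1-\lambda_+\le\nu$ follows from (3.1) and Lemma 2.1. For the other bound, (3.2) gives

$$\min_{\alpha\in\mathbb R}D[\phi-\alpha\mathbf 1]\le2D[\phi-\tau]+\frac{2R}\nu\mathcal L[\tau]\le\frac{2R^2}{\min\{1,\nu\}}Q[\phi].\qquad∎$$

## D PROOF OF THE ACCELERATION THEOREM

### D.1 The preconditioned spectrum and the local factor

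**Lemma D.1 (Spectral enclosure).** *At a regular solution with admissible $Z$, the positive eigenvalues of $BQ$ lie in $[1-\lambda_+,6/5]$. Under Assumption 2.2 and (4.2), $Z$ is admissible and these eigenvalues are also at least $R^{-2}$.*

*Proof.* The eigenvalues in question are those of $Q^{1/2}BQ^{1/2}$ on $\mathbf 1^\perp$. By Lemma 2.1, $Q^{1/2}D^{-1}Q^{1/2}$ has spectrum in $[1-\lambda_+,1]$ there. Adding $\frac15Q^{1/2}ZQ^{1/2}$ gives the first claim.

Now assume (4.2). By (3.1), $\|Q^{1/2}((R\mathcal L)^\dagger)^{1/2}\|\le1$, so $Z$ is admissible. Given $\phi$, put $g=Q\phi$ and take $\tau$ from (3.2). Since $g\perp\mathbf 1$, the Cauchy–Schwarz inequality yields

$$\begin{aligned}Q[\phi]&=g^\top(\phi-\tau)+g^\top\tau\\&\le\Big(D^{-1}[g]+\frac{\mathcal L^\dagger[g]}{15R}\Big)^{1/2}\Big(D[\phi-\tau]+15R\,\mathcal L[\tau]\Big)^{1/2}\\&\le R\,B[g]^{1/2}Q[\phi]^{1/2}.\end{aligned}$$

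Thus $QBQ\succeq R^{-2}Q$, as required. ∎

*Proof of Theorem 4.1(i) and (ii).* The function $E$ is invariant under adding constants to $\psi$. So (4.1) induces a smooth two-step iteration on $\mathbb R^M/\mathbb R\mathbf 1$. On this space, $BQ$ is self-adjoint for the inner product $Q$. For each stated choice of $m$, Lemma D.1 places its eigenvalues $\mu$ in $[m,6/5]$.

The linearization $\mathbb A$ splits into the blocks

$$\begin{pmatrix}1+q^2-\gamma\mu&-q^2\\1&0\end{pmatrix}. \tag{D.1}$$

Since $\gamma m=(1-q)^2$ and $\frac65\gamma=(1+q)^2$, each block has trace in $[-2q,2q]$ and determinant $q^2$. Both of its eigenvalues have modulus $q$.

For each $q'\in(q,1)$, the nonlinear map therefore contracts by $q'$ near the fixed point in a suitable norm. One such $q'$ gives local convergence. A convergent trajectory eventually enters the neighborhood for every other $q'$, so its root factor is at most $q$.

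If $m\ge1-\lambda_+$, then (2.1) gives

$$\Big(\frac{1+q}{1-q}\Big)^2=\frac{6/5}m<\frac{1+q^\star}{1-\lambda_+}=\Big(\frac{1+q^\star}{1-q^\star}\Big)^2,$$

so $q<q^\star$. If $m\ge R^{-2}$, then for large $R$

$$1-q\ge\frac2{\sqrt{6/5}\,R+1}\ge\frac3{2R}. \tag{D.2}$$

This proves both parts. ∎

### D.2 A quantitative neighborhood

*Proof of Theorem 4.1(iii).* Rescale so that $\max s=1$. Put $\Xi=\Delta M\ge R$ and $\hat q=1-1/R$. Let $|\cdot|$ denote the Euclidean quotient norm.

All entries $s_p^2$ and all edge weights are at least $\Delta^{-2}$. Summing differences along paths gives $\mathcal L[\tau]\ge\Xi^{-2}|\tau|^2$. Together with (3.2), this implies

$$\|B\|\le2\Xi^2,\qquad \frac{|\phi|^2}{2R^2\Xi^2}\le Q[\phi]\le|\phi|^2 .$$

Each block (D.1) has bounded norm, and $q\ge\frac12$. By Schur triangularization, its $n$th power has norm at most $C(n+1)q^n$. By (D.2), this is at most $CR\hat q^n$. Changing from the $Q$-norm to $|\cdot|$ gives $\|\mathbb A^n\|\le\Xi^C\hat q^n$.

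Differentiating $\Im(\bar c\,Pc)$ twice in $\psi$ gives a bilinear map of norm at most $C\sqrt M$. Let $e_n$ be the class of $(\psi_n-\psi^\star,\psi_{n-1}-\psi^\star)$. Then, for some $J=\Xi^C$,

$$e_{n+1}=\mathbb Ae_n+r_n,\qquad |r_n|\le J|e_n|^2,\qquad \|\mathbb A^n\|\le J\hat q^n .$$

Suppose that $|e_j|\le2J\hat q^j|e_0|$ for all $j<n$. Then

$$|e_n|\le J\hat q^n|e_0|+4J^4|e_0|^2\sum_{j<n}\hat q^{\,n-1+j}\le J\hat q^n|e_0|\,\big(1+8RJ^3|e_0|\big).$$

For large $C_1$, the initial condition ensures $8RJ^3|e_0|\le1$. The induction closes and gives $|e_n|\le\hat q^n$. Finally, $\operatorname{dist}(c_n,\mathcal O^\star)\le\|s\|\,|e_n|$. ∎

### D.3 Applying the projector

With $g(t)=e^{-\pi t^2}$, we have

$$v_x(n\delta+ik\delta)=\sum_{r=0}^{K-1}e^{2\pi ikr/K}\sum_{j\in\mathbb Z}x_{r+jK}\,g\big((nH-r-jK)/\sigma\big).$$

For fixed $r$ and a fixed residue of $n$ modulo $R$, the inner sum is a cyclic convolution of length $L/K$. There are $KR$ such convolutions, followed by one FFT per frame. Hence $T$ and $T^*$ cost $O(M\log M)$ operations.

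Orthogonality of characters gives

$$(T^*Tx)_r=K\sum_{j\in\mathbb Z}x_{r+jK}\sum_{n\in\mathbb Z}g\big((r-nH)/\sigma\big)\,g\big((r+jK-nH)/\sigma\big).$$

Since $H\mid K$, this operator is circulant on each residue class modulo $K$, and FFTs invert it. So $P=T(T^*T)^{-1}T^*$ also costs $O(M\log M)$ operations. The block maxima $\bar s_p$ are obtained within the same bound by sliding maxima along rows and then columns.

## E PROOFS OF THE SEPARATION RESULTS

### E.1 Small principal angles

*Proof of Proposition 5.1.* The first inequality follows from (2.1), and the last from $\ell\ge\sqrt L$. For the middle one, put $k=\lceil\log(\Delta^2M)\rceil$ and $w=\ell/(10k)$. It suffices to prove

$$1-\lambda_+\le Cb^2/w^2 .$$

This is trivial if $w<1$, so assume $w\ge1$.

Let $d(p)$ be the circular distance from $0$ of the coordinate of $p$ along the longer side of $\mathbb T$. Put $\mu_j=\sum_{d(p)\le jw}s_p^2$. Then $\mu_{k+1}/\mu_1\le\Delta^2M\le e^k$. Hence $\mu_{j+1}\le e\mu_j$ for some $1\le j\le k$.

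Let $\phi$ equal $1$ for $d\le jw$, vanish for $d\ge(j+\frac12)w$, and be linear in $d$ between these values. Then $D[\phi]\ge\mu_j$, and every edge difference is at most $2\delta/w$. If an edge difference is nonzero, the blocks of both endpoints lie in $\{d\le(j+1)w\}$ by (B.1). Using $\bar s_p^2\le\sum_{u\in\Lambda_p}s_u^2$ and (3.1), we get

$$Q[\phi]\le CR\,\frac{\delta^2}{w^2}\,b^2\mu_{j+1}\le\frac{Cb^2}{w^2}D[\phi].$$

Repeat the construction with distances measured from $\ell/2$. The two functions have disjoint supports, because $(k+1)w\le\ell/5$. On their two-dimensional span, the same inequality holds with twice the constant. The Courant–Fischer theorem and Lemma 2.1 give the required bound. ∎

### E.2 Perturbed signals

*Proof of Corollary 5.2.* At $p=n\delta+ik\delta$, the coefficient of $x_{nH}$ in $v_x(p)$ has modulus $\sum_{j\in\mathbb Z}e^{-\pi(jL/\sigma)^2}\ge1$, because $K\mid L$. Conditioning on all other entries of $\xi$ gives

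$$\Pr\big(s_p\le L^{-A-3}\big)\le L^{-3}$$

in both the real and the complex case. There are $M=RL\le L^2$ grid points. Also, $\Pr(\|\xi\|_\infty>L)\le1/L$ by Chebyshev's inequality. Thus, with probability at least $1-2/L$,

$$\min_ps_p\ge L^{-A-3},\qquad \max_ps_p\le(1+\sigma)\|x\|_\infty\le4L^2 .$$

On this event $\Delta\le4L^{A+5}$, and Lemma 2.3 gives Assumption 2.2 for large $C_A$. The two factor bounds follow from Theorem 4.1(ii) and Proposition 5.1. By Theorem 4.1(iii), $\lceil R\log(1/\varepsilon)\rceil$ steps suffice, and each costs $O(RL\log^3L)$ operations. ∎

### E.3 A singular instance

*Proof of Proposition 5.3.* Let $x$ be the indicator of $K\mathbb Z$, and put $\vartheta(t)=\sum_{j\in\mathbb Z}e^{-\pi(t-j\sqrt R)^2}$. Then $a(t+i\omega)\le\vartheta(t)$, and $v_x(t+i\omega)=\vartheta(t)>0$ whenever $\omega\in\delta\mathbb Z$.

The function $\vartheta(t)$ is within an absolute factor of $\exp(-\pi\operatorname{dist}(t,\sqrt R\,\mathbb Z)^2)$. Hence $\vartheta(t')\le Ce^{3\pi\sqrt R}\vartheta(t)$ for $|t-t'|\le3$. This proves $N\le C\sqrt R$.

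Since $c^\star$ is real and positive, $V=i\mathbb R^M$. For every real $y$ supported on $K\mathbb Z$, the vector $Ty$ is real, so $iTy\in\mathcal U\cap V$. By injectivity of $T$, this intersection has real dimension at least $L/K\ge2$. Therefore $\lambda_+=1$, and $Q$ has a nonconstant null vector, which contradicts (3.2).

For any fixed exponent $\kappa<2$ and any constant $C'$, these signals satisfy $R\ge C'N^\kappa$ once $R$ is large. This proves the last claim. ∎
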